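\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{obs}[dfn]{Observation}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\lang}[1]{\textup{\textbf{#1}}}
\newcommand{\BNN}{\lang{BNN}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs for the Boolean Nearest Neighbor Language in the Knowledge Compilation Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean Nearest Neighbor (BNN) representation consists of $k$ labeled vectors in $\{0,1\}^n$, called prototypes. Every input takes the label of its nearest prototypes, which are required to agree. \v{C}epek and Gli\v{s}i\'{c} placed this language in the Knowledge Compilation Map. We give a short proof of their classification and replace its two main constructions. To compile a BNN into a binary decision diagram, we walk through the prototypes keeping one counter and one bit. This takes $O(kn^2)$ nodes instead of $O(k^2n^2)$. To show that equivalence is co-NP complete, we use a single negative prototype in odd dimension, so that one identity replaces the case analysis. The only outside result needed for the classification is the NP-completeness of Independent Set.
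\end{abstract}

\section{Introduction}

A Boolean function can be stored in many forms, and a form that saves space often makes reasoning expensive. The Knowledge Compilation Map of Darwiche and Marquis~\cite{KCM} records this tradeoff. For each representation language it lists how succinct the language is, and which transformations and queries it supports in polynomial time. We consider the following language of Hajnal, Liu and Tur\'an. Here $\B=\{0,1\}$, $d$ is the Hamming distance, and $d(x,A)=\min_{a\in A}d(x,a)$, which is infinite for empty $A$.

\begin{dfn}[\cite{HLT}]
A \textup{BNN representation} of $f:\B^n\to\B$ is a pair $(P,N)$ of disjoint subsets of $\B^n$, the \textup{positive} and \textup{negative prototypes}, such that $d(x,P)<d(x,N)$ whenever $f(x)=1$, and $d(x,N)<d(x,P)$ whenever $f(x)=0$.
\end{dfn}

The main result of \v{C}epek and Gli\v{s}i\'{c}~\cite{CG} is the position of this language in the map. They state it in several parts, which we collect into one theorem. The abbreviations are explained in the corresponding sections.

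\begin{thm}[\cite{CG}]\label{thm:main}
The language \BNN{} has the following properties.
\begin{enumerate}
\item \textup{Succinctness.} $\lang{BDD}<\BNN$, $\BNN<\lang{MODS}$ and $\BNN<\lnot\lang{MODS}$. It is incomparable with \lang{CNF}, \lang{DNF}, \lang{PI} and \lang{IP}. Moreover, $\BNN\not\le\lang{OBDD}$ and $\BNN\not\le\lang{FBDD}$.
\item \textup{Transformations.} It supports $\lnot\lang{C}$, but none of \lang{CD}, \lang{FO}, $\wedge\lang{BC}$, $\vee\lang{BC}$, $\wedge\lang{C}$ and $\vee\lang{C}$.
\item \textup{Queries.} It supports \lang{CO}, \lang{VA}, \lang{IM}, \lang{CE} and \lang{ME}. The queries \lang{EQ} and \lang{SE} are co-NP complete, and \lang{CT} is NP-hard.
\end{enumerate}
\end{thm}

We prove the whole theorem. The main simplifications concern the two parts that have the longest proofs in~\cite{CG}.

The first is $\lang{BDD}<\BNN$. The original proof builds a gadget that compares two prototypes, and then wires $\binom k2$ gadgets into a tournament. One can also start from Murphy's depth-three threshold circuits, as presented by DiCicco, Podolskii and Reichman~\cite{DPR}, or from the linear decision lists of~\cite[Lemma~1]{DPR}. All three routes first express $f$ through threshold tests and then build a diagram for each test. Our diagram is given directly by one update rule (Theorem~\ref{thm:bdd}). It does not remember which prototype is currently the best, and so its size is linear in $k$.

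The second is the hardness of equivalence. We keep the idea from~\cite{CG} of encoding edges as prototypes and detecting an independent set in the middle of the cube. The original reduction works in even dimension, uses two differently built representations, and compares them in four cases. We apply one construction to two graphs, and a single identity shows both that it has no ties and which function it represents (Theorem~\ref{thm:eq}).

The remaining parts rely on known ideas, which we credit and prove where they occur. In particular, an observation about shortest paths from~\cite{DPR,Ant} gives all the lower bounds on BNN size that we need, and it reduces the correctness of the implicant test to a few lines. In related work, Barcel\'o et al.~\cite{Bar} study explanations of nearest neighbor classifiers. Their results include a polynomial time test for sufficient reasons, which is close to the implicant test, and the hardness of counterfactual explanations by a reduction from Vertex Cover.

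All comparisons with~\cite{CG} refer to its arXiv version of October 2024.

\section{Definitions and Recent Results}

We identify a vector $x\in\B^n$ with the set of coordinates where it equals $1$, and write $|x|$ for the size of this set. The all-zero and all-one vectors are $\zero$ and $\one$. A \emph{model} of $f$ is a vector with $f(x)=1$. A representation with $k$ prototypes has size $kn$, and in every language the size of a sentence on $n$ variables is taken to be at least $n$. Inputs to queries and transformations are assumed to be valid representations.

Three facts are immediate from the definition. Every prototype $p$ nearest to $x$ has label $f(p)=f(x)$. Exchanging $P$ and $N$ negates $f$. Complementing all prototypes complements all inputs of $f$.

A vector $y$ is \emph{between} $x$ and $p$ if $y_i\in\{x_i,p_i\}$ for all $i$. In that case $d(x,p)=d(x,y)+d(y,p)$. The next lemma is the argument behind~\cite[Lemma~3]{DPR}, and is stated explicitly by Anthony~\cite[Lemma~4.2]{Ant}.

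\begin{lemma}\label{lem:between}
In a BNN representation of $f$, let $p$ be a prototype nearest to $x$. Then $f(y)=f(x)$ for every $y$ between $x$ and $p$. In particular, if $x$ is \textup{isolated}, meaning that flipping any one of its coordinates changes $f$, then $x$ is a prototype.
\end{lemma}
\begin{proof}
Every prototype $q$ satisfies
\[
d(y,q)\ge d(x,q)-d(x,y)\ge d(x,p)-d(x,y)=d(y,p).
\]
So $p$ is nearest to $y$ as well, and $f(y)=f(p)=f(x)$. If $p\ne x$, then some neighbor of $x$ is between $x$ and $p$, so $x$ is not isolated.
\end{proof}

Let $G$ be a graph on $\{1,\dots,n\}$ with edge set $E$. We view its edges as vectors of weight two. Put $h_G(x)=1$ if $x$ contains an edge, and $h_G(x)=0$ if $x$ is an independent set. For $e\in E$ we have $d(x,e)=|x|+2-2|x\cap e|$, and therefore
\begin{equation}\label{eq:edge}
d(x,e)=|x|-2\ \text{ if } e\subseteq x,\qquad d(x,e)\ge|x|\ \text{ otherwise.}
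\end{equation}
For a perfect matching, the following representation is~\cite[Theorem~10]{DPR}.

\begin{lemma}\label{lem:graph}
The edges of $G$ as positive prototypes and the $n$ singletons as negative prototypes form a BNN representation of $h_G$.
\end{lemma}
\begin{proof}
For $x\ne\zero$ the nearest singleton is at distance $|x|-1$, so the claim follows from~\eqref{eq:edge}. The vector $\zero$ is closer to the singletons than to any edge.
\end{proof}

\section{Succinctness}

We write $L_1\le L_2$ if every sentence of $L_2$ has an equivalent sentence of $L_1$ of polynomially bounded size. We write $L_1<L_2$ if also $L_2\not\le L_1$. A binary decision diagram (BDD) is a rooted acyclic graph with terminals labeled $0$ or $1$. Every other node tests a variable and has one outgoing edge for each of its values. A path may test a variable repeatedly. An FBDD forbids such repetitions, and an OBDD also fixes the order of the tests.

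Our separations use two functions that also appear in~\cite{CG}. The first is
\[
X_m=\bigwedge_{i=1}^m(u_i\oplus v_i).
\]
It has $2^m$ models, all of them isolated. By Lemma~\ref{lem:between}, both $X_m$ and $\lnot X_m$ need at least $2^m$ prototypes. The second is the majority function $MAJ_{2m+1}$, whose models are the $x\in\B^{2m+1}$ with $|x|\ge m+1$. It is represented by $(\{\one\},\{\zero\})$.

\begin{thm}\label{thm:bdd}
Every BNN representation with $k$ prototypes in $\B^n$ has an equivalent BDD with at most $(4n+2)n(k-1)$ decision nodes. Moreover, $\lang{BDD}<\BNN$.
\end{thm}
\begin{proof}
Fix a walk $w^0,\dots,w^L$ in $\B^n$ that starts at a prototype, flips one coordinate per step, and visits all prototypes in $L\le n(k-1)$ steps. For an input $x$, let $p^t$ be the prototype nearest to $x$ among those visited up to time $t$, taking the earliest in case of a tie. Define the state at time $t$ by
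\[
(c_t,b_t)=\bigl(d(x,w^t)-d(x,p^t),\ f(p^t)\bigr)\in\{-n,\dots,n\}\times\B .
\]
The initial state is $(0,f(w^0))$ for every $x$, and $b_L=f(x)$.

Suppose that step $t$ flips coordinate $i$. Then $c=d(x,w^t)-d(x,p^{t-1})$ equals $c_{t-1}-1$ if $x_i=w^t_i$, and $c_{t-1}+1$ otherwise. Furthermore,
\[
(c_t,b_t)=
\begin{cases}
(0,f(w^t)) & \text{if $w^t$ is a prototype and $c<0$,}\\
(c,b_{t-1}) & \text{otherwise.}
\end{cases}
\]
Thus the new state is determined by $t$, the old state and the single variable $x_i$. This rule is a BDD whose nodes are the triples $(t,c,b)$ with $|c|\le n$, where $(L,c,b)$ is the terminal $b$. An edge that would leave the range of $c$ is followed by no input, and we send it to the terminal $0$. There are at most $(4n+2)L$ decision nodes.

For strictness, $X_m$ needs $2^m$ prototypes but has an OBDD with $3m$ decision nodes, which checks the pairs $(u_i,v_i)$ one after another.
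\end{proof}

Storing the difference between a walk and its running minimum is a familiar device, known for instance from Lindley's recursion for queues~\cite{Lin}. The last sentence of the proof also gives the following.

\begin{cor}\label{cor:obdd}
$\BNN\not\le\lang{OBDD}$ and $\BNN\not\le\lang{FBDD}$.
\end{cor}

A sentence of \lang{MODS} lists all models, and a sentence of $\lnot\lang{MODS}$ lists all non-models. The simulation below is the one from~\cite{CG}.

\begin{prop}
$\BNN<\lang{MODS}$ and $\BNN<\lnot\lang{MODS}$.
\end{prop}
\begin{proof}
If $f$ has no model, one negative prototype suffices. Otherwise let $P$ be the set of models, and let $N$ consist of the at most $n|P|$ non-models adjacent to a model. A shortest path from a non-model to $P$ is in $N$ one step before its end, so $(P,N)$ represents $f$. Strictness holds because $MAJ_{2m+1}$ has $4^m$ models. The second relation follows by negation.
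\end{proof}

A sentence of \lang{PI} is the CNF of all prime implicates of a function, and a sentence of \lang{IP} is the DNF of all its prime implicants.

\begin{thm}
\BNN{} is incomparable with \lang{CNF}, \lang{DNF}, \lang{PI} and \lang{IP}.
\end{thm}
\begin{proof}
A consistent term that implies $MAJ_{2m+1}$ has at least $m+1$ positive literals, so it covers at most one vector of weight $m+1$. Hence a DNF of majority needs $\binom{2m+1}{m+1}\ge2^m$ terms. By self-duality a CNF needs as many clauses. So none of the four languages is at least as succinct as \BNN.

Conversely, the prime implicates of $X_m$ are just the $2m$ clauses $u_i\vee v_i$ and $\lnot u_i\vee\lnot v_i$. Indeed, falsifying a non-tautological clause that contains none of them fixes no pair to $00$ or $11$, so some model of $X_m$ falsifies that clause. Thus $X_m$ has linear size in \lang{PI} and \lang{CNF}, and $\lnot X_m$ has linear size in \lang{IP} and \lang{DNF}. Both need $2^m$ prototypes.
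\end{proof}

We end the section with a consequence that is not part of Theorem~\ref{thm:main}. It was conjectured in~\cite{CG}.

\begin{cor}
\BNN{} is incomparable with \lang{OBDD} and \lang{FBDD}.
\end{cor}
\begin{proof}
Bova et al.~\cite[Theorem~5]{BCMS} give an infinite family of formulas $\bigwedge_{\{i,j\}\in E}(x_i\vee x_j)$ that need size $2^{\Omega(|E|)}$ in decomposable negation normal form, and hence as FBDDs or OBDDs~\cite{KCM}. Such a formula is $\lnot h_G$ with complemented inputs, where $G$ has $n\le2|E|$ vertices. By Lemma~\ref{lem:graph} it has a representation with at most $3|E|$ prototypes. The other direction is Corollary~\ref{cor:obdd}.
\end{proof}

\section{Transformations}

A language supports a transformation if the result can be computed, within the language, in polynomial time. We consider negation ($\lnot\lang{C}$), fixing variables (\lang{CD}), existentially quantifying variables (\lang{FO}), and conjunction and disjunction of two sentences ($\wedge\lang{BC}$, $\vee\lang{BC}$) or of any number of them ($\wedge\lang{C}$, $\vee\lang{C}$).

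\begin{obs}
\BNN{} supports $\lnot\lang{C}$, by exchanging $P$ and $N$.
\end{obs}

As in~\cite{CG}, we turn majority into a function with a low threshold. The count is that of~\cite[Theorem~4(c)]{HLT}, shortened by using an arbitrary negative prototype instead of locating a suitable one.

\begin{thm}
\BNN{} supports neither \lang{CD} nor \lang{FO}.
\end{thm}
\begin{proof}
Let $t\ge1$ and fix $2t+1$ variables of $MAJ_{6t+1}$ to $1$. The result is the function on $\B^{4t}$ with models $|x|\ge t$. By monotonicity, quantifying these variables existentially has the same result. The input has two prototypes, so it suffices to show that the output needs exponentially many.

Take any representation of the output and any negative prototype $q$, so that $|q|<t$. Let $|x|=t$ and let $p$ be a prototype nearest to $x$. By Lemma~\ref{lem:between}, $x\cap p$ is a model, so $x\subseteq p$. Hence $|p|=t+d(x,p)\le t+d(x,q)<3t$. Every $t$-set is therefore contained in a prototype of weight less than $3t$, and the number of prototypes is at least $\binom{4t}{t}/\binom{3t}{t}\ge(4/3)^t$.
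\end{proof}

\begin{thm}
\BNN{} supports none of $\wedge\lang{BC}$, $\vee\lang{BC}$, $\wedge\lang{C}$ and $\vee\lang{C}$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:graph} to a perfect matching and negate. This represents $\bigwedge_{i=1}^m(\lnot u_i\vee\lnot v_i)$ with $3m$ prototypes. Complementing the prototypes represents $\bigwedge_{i=1}^m(u_i\vee v_i)$. The conjunction of these two functions is $X_m$, and the disjunction of their negations is $\lnot X_m$. Both need $2^m$ prototypes.
\end{proof}

\section{Queries}

We begin with the tractable queries. These are consistency (\lang{CO}), validity (\lang{VA}), whether a term implies $f$ (\lang{IM}), whether $f$ implies a clause (\lang{CE}), and model enumeration (\lang{ME}). For the last one, the time must be polynomial in the input size and the number of models.

\begin{thm}
\BNN{} supports \lang{CO}, \lang{VA}, \lang{IM}, \lang{CE} and \lang{ME}.
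\end{thm}
\begin{proof}
The function $f$ is consistent exactly when $P$ is nonempty, and valid exactly when $N$ is empty.

For a consistent term $T$, let $q^T$ be the vector $q$ overwritten with the values prescribed by $T$. This is the projection used in~\cite{CG}. We claim that $T\models f$ if and only if $f(q^T)=1$ for all $q\in N$, a condition that takes $|N|$ evaluations to check. It is necessary because $q^T$ satisfies $T$. Conversely, suppose that a non-model $x$ satisfies $T$, and let $q\in N$ be a prototype nearest to $x$. Then $q^T$ is between $x$ and $q$, so $f(q^T)=0$ by Lemma~\ref{lem:between}.

For a clause $C$, the relation $f\models C$ is the implicant query $\lnot C\models\lnot f$. In particular, we can test whether a partial assignment extends to a model. To enumerate the models, assign $x_1,\dots,x_n$ in turn and keep only the assignments that extend. At each stage there are no more of these than there are models.
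\end{proof}

We turn to equivalence (\lang{EQ}) and entailment (\lang{SE}) between two representations.

\begin{thm}\label{thm:eq}
\lang{EQ} and \lang{SE} are co-NP complete for \BNN. This holds even if $\one$ is the only negative prototype of both inputs.
\end{thm}
\begin{proof}
A single vector certifies a negative answer, so both queries are in co-NP.

For a graph $G$ with $2m+1\ge3$ vertices and edge set $E$, let
\[
F_G=(E\cup\{\zero\},\ \{\one\}).
\]
By~\eqref{eq:edge} we have $d(x,E\cup\{\zero\})=|x|-2h_G(x)$, and so
\[
d(x,\one)-d(x,E\cup\{\zero\})=2\bigl(m+h_G(x)-|x|\bigr)+1 .
\]
This number is odd, so $F_G$ is a valid representation, and its models are given by
\[
|x|\le m+h_G(x).
\]
For the complete graph $K$ on the same vertices, the condition reads $|x|\le m+1$. Thus the models of $F_G$ are those of $F_K$, minus the independent sets of $G$ of size $m+1$. Each of $F_K\equiv F_G$ and $F_K\models F_G$ holds exactly when $G$ has no such set.

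It is NP-complete to decide whether a graph $G_0$ on $m$ vertices has an independent set of a given size $r$, where $1\le r\le m$~\cite{GJ}. Add to $G_0$ first $m+1-r$ isolated vertices, and then $r$ vertices adjacent to all others. The resulting graph $G$ has $2m+1$ vertices. It has an independent set of size $m+1$ if and only if $G_0$ has one of size $r$.
\end{proof}

\begin{cor}
Model counting (\lang{CT}) is NP-hard for \BNN, and in fact \#P-complete, under polynomial time Turing reductions.
\end{cor}
\begin{proof}
The model counts of $F_K$ and $F_G$ differ exactly when $G$ has an independent set of size $m+1$. This gives NP-hardness and completes the proof of Theorem~\ref{thm:main}.

The query is in \#P because a representation can be evaluated in polynomial time. Counting all independent sets of a graph is \#P-complete~\cite{PB}, and their number is $2^n$ minus the model count of the representation in Lemma~\ref{lem:graph}.
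\end{proof}

\section{Conclusions}

We have derived the classification of \v{C}epek and Gli\v{s}i\'{c} mainly from three elementary properties of the Hamming distance. Its change along an edge of the cube depends on one input bit. A nearest prototype remains nearest as we move towards it. The distance to the edges of a graph detects independent sets. The first property also gives a smaller BDD. The third, combined with known results, gives the \#P-completeness of model counting and the incomparability with \lang{OBDD} and \lang{FBDD}.

We do not settle the complexity of singleton conditioning and singleton forgetting, which~\cite{CG} leaves open, and we do not claim that the bound $O(kn^2)$ is optimal.

\end{document}
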